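# The Approximation Threshold of the Maximum Flow Problem with Identical Minimum Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *maximum flow problem with minimum quantities (MFPMQ)*, an arc that is used at all must carry at least a prescribed amount of flow. For the case that this amount is the same integer $\lambda\ge 2$ on all arcs, Thielen and Westphal proved weak NP-completeness and gave a $(2-\frac1\lambda)$-approximation algorithm.

We show that, unless P = NP, the factor $2-\frac1\lambda$ cannot be improved by any amount, for any fixed $\lambda\ge2$. This holds even on planar, acyclic, bipartite graphs with only the capacities $\lambda$ and $2\lambda-1$. More generally, if the capacities are bounded by an integer $U\ge\lambda$, the best possible factor is exactly $\min\{U,2\lambda-1\}/\lambda$ unless P = NP.

When $\lambda$ is part of the input and encoded in binary, it is NP-hard to beat $2-\frac1\lambda$ on graphs of treewidth three. Finally, if two consecutive minimum quantities $\lambda$ and $\lambda+1$ are allowed, approximation within any factor is NP-hard on planar, acyclic, bipartite graphs, for every fixed $\lambda\ge2$.

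**Keywords:** maximum flow problem, minimum quantities, hardness of approximation, planar graphs, treewidth

## 1 Introduction

In many transportation systems, a connection can only be operated if its load reaches a certain level. Adding this requirement to the maximum flow problem leads to the following problem, in which parallel arcs are allowed.

**Definition 1 (Maximum Flow Problem with Minimum Quantities).**

INSTANCE: *A directed graph $G=(V,R)$ with source $s$ and sink $t$ and, for each arc $r$, an integer capacity $u(r)$ and an integer minimum quantity $\lambda(r)$ with $0\le\lambda(r)\le u(r)$.*

TASK: *Maximize the net outflow $\mathrm{val}(f)$ of $s$ over all $f:R\to\mathbb N_0$ that conserve flow at every vertex other than $s,t$ and satisfy $f(r)\in\{0\}\cup[\lambda(r),u(r)]$ for all $r\in R$.*

Such functions $f$ are called *feasible flows*, and OPT denotes the optimal value. A *$\rho$-approximation* is a polynomial time algorithm that returns a feasible flow of value at least $\mathrm{OPT}/\rho$. An instance has *identical minimum quantity $\lambda$* if $\lambda(r)=\lambda$ for all arcs $r$.

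Planarity, bipartiteness, and treewidth refer to the underlying undirected graph. A graph is *$s$-$t$-planar* if it has a plane drawing with source and sink on the outer face.

### 1.1 Previous Work

MFPMQ goes back to Haugland, Eleyat, and Hetland [6], and Eleyat et al. [3] proved it strongly NP-hard. The work closest to ours is that of Thielen and Westphal [9]. They showed that the general problem is strongly NP-hard to approximate within any factor on bipartite graphs. For identical minimum quantities, they obtained weak NP-completeness, a $(2-\frac1\lambda)$-approximation, and a polynomial time algorithm on series-parallel graphs.

Thielen and Westphal also showed that the analysis of their approximation algorithm is tight, but this does not limit other algorithms. For identical minimum quantities, their results leave room for a fully polynomial time approximation scheme and for an exact polynomial time algorithm for each fixed $\lambda$. We know of no earlier hardness of approximation result for this case. Minimum quantities in flow, packing, scheduling, and matching problems are also treated in the thesis of Sieber [8], whose full text we were unable to consult.

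The case $\lambda(r)=u(r)$ for all $r$ is known as *all-or-nothing flow*. Jansen et al. [7] proved it W[1]-hard on planar graphs when parameterized by treewidth. Bodlaender and Szilágyi [1] showed how to simulate a large all-or-nothing arc by a planar gadget with capacities 1 and 2. These constructions need different minimum quantities on different arcs.

### 1.2 Our Contribution

We determine the approximability of MFPMQ with identical minimum quantities exactly. Our main result (Theorem 2) is that, for all fixed integers $\lambda<\mu<2\lambda$, it is NP-hard to distinguish
$$\mathrm{OPT}\ge K\mu\qquad\text{from}\qquad \mathrm{OPT}\le K\lambda ,$$
where $K$ is part of the input. The instances have identical minimum quantity $\lambda$ and capacities in $\{\lambda,\mu\}$, and their graphs are acyclic, bipartite, and $s$-$t$-planar. For $\mu=2\lambda-1$, this strengthens the weak NP-completeness result of [9] to a strong hardness of approximation result that matches the algorithm of [9]. Other values of $\mu$ give the exact threshold for every bound on the capacities (Corollary 1).

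For $\lambda$ encoded in binary, we obtain the same gap $2-\frac1\lambda$ on graphs of treewidth three, and the gap $2-\varepsilon$ on acyclic graphs of treewidth four (Theorem 3). In comparison, the series-parallel graphs solved exactly in [9] have treewidth at most two. We also show that the general inapproximability result of [9] persists on planar, acyclic, bipartite graphs when all minimum quantities and capacities lie in $\{\lambda,\lambda+1\}$, for any fixed $\lambda\ge2$ (Theorem 4).

Several ingredients have precedents. Representing a variable by two alternative paths is a classical device of Even, Itai, and Shamir [4]. Letting arcs of different capacities cross at a vertex is used in [2, 7], and enforcing divisibility by parallel arcs of capacity $\lambda$ is used in [9]. The chain in Section 3 passes a condition from arc to arc, as does the gadget of [1].

The difficulty with identical minimum quantities is that every path can carry $\lambda$ units, so no gadget can block flow altogether. Our gadget blocks only the *residue modulo $\lambda$*, which can pass only if an auxiliary flow solves a hard instance. We then combine two such gadgets so that each supplies the auxiliary flow of the other. Thus the auxiliary flow causes no loss in the gap.

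## 2 Saturating the Source on Planar Acyclic Graphs

Throughout the paper, $\lambda$ and $\mu$ are integers with $\lambda<\mu<2\lambda$, and $\Delta:=\mu-\lambda$. Except in Section 6, every arc has minimum quantity $\lambda$.

An arc is *thin* if its capacity is $\lambda$ and *thick* if its capacity is $\mu$. The *residue* of an arc $r$ under a flow $f$ is $f(r)\bmod\lambda$. We use the following facts repeatedly:

- A thin arc has residue $0$.
- A thick arc has residue at most $\Delta$. If its residue is $e>0$, it carries exactly $\lambda+e$ units. If its residue is $0$, it carries $0$ or $\lambda$ units.

A *test network* is an acyclic instance $N$ in which no arc enters the source $\sigma$ and no arc leaves the sink $\tau$. We write $\mathrm{cap}(N)$ for the total capacity of the arcs leaving $\sigma$, and call $N$ *saturable* if it has a feasible flow of value $\mathrm{cap}(N)$. Adding arcs from $\sigma$ to $\tau$ affects neither saturability nor $s$-$t$-planarity.

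Our first reduction is from the NP-complete problem SATISFIABILITY (cf. [5]), which asks whether given clauses $C_1,\dots,C_m$ over Boolean variables $z_1,\dots,z_n$ can be satisfied simultaneously.

**Theorem 1.** *For all fixed integers $\lambda<\mu<2\lambda$, it is NP-hard to decide whether an $s$-$t$-planar test network consisting of thin and thick arcs is saturable.*

*Proof.* Number the literals as $\ell_{2i-1}:=z_i$ and $\ell_{2i}:=\neg z_i$. The network $N$ has vertices $\sigma,\tau$ and $v_i,w_i$ for $1\le i\le n$. In addition, it has a *cell* $(j,h)$ for each clause $C_j$ and each literal $\ell_h$. This cell is the sequence of vertices
$$p_{j,h},\,q_{j,h}\quad\text{if }\ell_h\notin C_j,\qquad\qquad p_{j,h},\,q_{j,h},\,p'_{j,h},\,q'_{j,h}\quad\text{if }\ell_h\in C_j .$$
The vertices $p,p'$ are called *lower* and the vertices $q,q'$ are called *upper*. The arcs are as follows (see Figure 1).

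- For each $i$, there are thick arcs $(\sigma,v_i)$ and $(w_i,\tau)$.
- For $h\in\{2i-1,2i\}$, the *rail* of $\ell_h$ is a path of thick arcs. It starts in $v_i$, visits the vertices of the cells $(1,h),\dots,(m,h)$ in order, and ends in $w_i$.
- The *upper row* of $C_j$ is a path of thin arcs. It starts in $\sigma$, visits the upper vertices of the cells $(j,1),\dots,(j,2n)$ in order, and ends in the last of them.
- The *lower row* of $C_j$ is a path of thin arcs. It starts in $p_{j,1}$, visits the lower vertices of these cells in order, and ends in $\tau$.

```
           |             |
 σ ------> q ----> q --> q'             upper row
          /       / \   /
         /       /   \ /
        p ----> p --> p' ------> τ      lower row
        |       |
```

**Fig. 1.** The rows of a clause and two rails, which enter from below. Only the literal of the right rail belongs to the clause.

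The network is acyclic. A topological order consists of $\sigma$, the $v_i$, the cells in lexicographic order of $(j,h)$, the $w_i$, and $\tau$.

For planarity, place $p_{j,h},q_{j,h},p'_{j,h},q'_{j,h}$ at
$$(4h,2j-1),\quad(4h+1,2j),\quad(4h+2,2j-1),\quad(4h+3,2j).$$
Place $v_i$ at $(8i,0)$ and $w_i$ at $(8i,2m+1)$, and draw all arcs not incident to $\sigma$ or $\tau$ as straight segments. The rows are horizontal and the rails run through the cells in disjoint vertical strips, so no segments cross. The arcs from $\sigma$ can enter this drawing from the left and from below, and the arcs to $\tau$ can leave it to the right and upwards. Putting $\sigma$ beyond the lower left corner and $\tau$ beyond the upper right corner shows that $N$ is $s$-$t$-planar.

The arcs leaving $\sigma$ have total capacity $n\mu+m\lambda$, and so do the arcs entering $\tau$. We claim that $N$ is saturable if and only if the clauses are satisfiable.

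Suppose first that a satisfying assignment is given. For each variable, send $\mu$ units from $\sigma$ to $\tau$ along the rail of its *false* literal. For each clause $C_j$, choose a true literal $\ell_h\in C_j$. Send $\lambda$ units along the upper row to $q_{j,h}$, over the rail arc $(q_{j,h},p'_{j,h})$, and along the lower row to $\tau$. All these paths are arc-disjoint, so they form a feasible flow of value $n\mu+m\lambda$.

Conversely, let $f$ be feasible with value $n\mu+m\lambda$. Then all arcs incident to $\sigma$ or $\tau$ are saturated. As $v_i$ receives $\mu<2\lambda$ units, it sends all of them into one of its two rails, which we call *loaded*. Every cell vertex has exactly one thick incoming arc and one thick outgoing arc, and its other arcs are thin. Hence the residue is constant along each rail. On a loaded rail it equals $\Delta>0$, so every arc of a loaded rail carries $\mu$ units. We declare a literal false if its rail is loaded and true otherwise.

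Fix a clause $C_j$. Let $W$ consist of $v_1,\dots,v_n$, all vertices of the cells $(j',h)$ with $j'<j$, and the lower vertices of the cells $(j,h)$. The set $W$ receives $n\mu+(j-1)\lambda$ units from $\sigma$ and sends $j\lambda$ units to $\tau$. The only other arcs with exactly one end in $W$ are the rail arcs inside the cells $(j,h)$. By flow conservation, the net flow out of $W$ on these arcs is $n\mu-\lambda$.

Each of the $n$ loaded rails contributes exactly $\mu$ to this amount, either on one arc or as $\mu-\mu+\mu$ on three arcs. Thus the rail of some true literal $\ell_h$ contributes a negative amount and has an arc entering $W$. This arc must be $(q_{j,h},p'_{j,h})$, which exists only if $\ell_h\in C_j$. Hence $C_j$ is satisfied. $\square$

## 3 A Gadget for Blocking Residues

We now turn an arbitrary test network into a gadget through which positive residues can pass only if the network is saturable. Let $d:=\lceil\lambda/\Delta\rceil$. Since $1\le\Delta<\lambda$, we have $d\ge2$ and
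$$(d-1)\Delta<\lambda\le d\Delta<2\lambda. \tag{1}$$
In the most important case $\mu=2\lambda-1$, we have $d=2$.

**Lemma 1.** *Suppose that the flows on $d$ thick arcs sum to a multiple of $\lambda$. If one of these arcs has positive residue, then all of them do, and their flows sum to $(d+1)\lambda$.*

*Proof.* The residues sum to a positive multiple of $\lambda$ that is at most $d\Delta<2\lambda$, so they sum to $\lambda$. By (1), any $d-1$ of them sum to less than $\lambda$, so all are positive. Each arc therefore carries $\lambda$ plus its residue. $\square$

Let $N$ be a test network with $\mathrm{cap}(N)=k(d+1)\lambda$ for an integer $k\ge1$, and let $c\ge1$ be an integer. The *box* $B(N,c)$ consists of vertices $\alpha,\omega,b_0,\dots,b_c$ and $c$ *gates*. Gate $g\in\{1,\dots,c\}$ has its own vertices $x_1,y_1,\dots,x_k,y_k$ and contains:

- a copy of $N$ with source $b_{g-1}$ and a new sink $\tau_g$;
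- for each $i$, a bundle of $d+1$ thin arcs from $\tau_g$ to $x_i$ and a bundle of $d+1$ thin arcs from $y_i$ to $b_g$;
- the thick *chain arcs*
$$\alpha\to y_1\leftleftarrows x_1\to y_2\leftleftarrows x_2\to\cdots\to y_k\leftleftarrows x_k\to\omega ,$$
where $\to$ is a single arc and $\leftleftarrows$ is a bundle of $d-1$ parallel arcs from $x_i$ to $y_i$.

We call $(\alpha,y_1)$ the *entry arc* and $(x_k,\omega)$ the *exit arc* of the gate. Each $x_i$ is entered only by thin arcs and left by exactly $d$ arcs, all of them chain arcs. Each $y_i$ is left only by thin arcs and entered by exactly $d$ arcs, all of them chain arcs.

The *terminals* of the box are $b_0,\alpha,b_c,\omega$. No arc enters $b_0$ or $\alpha$, and no arc leaves $b_c$ or $\omega$. A *box flow* assigns values to the arcs that respect the capacities and minimum quantities and conserve flow at all non-terminal vertices.

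**Lemma 2.**

*(a) If $N$ is saturable, there is a box flow in which $\mathrm{cap}(N)$ units leave $b_0$ and enter $b_c$, every entry and exit arc carries $\mu$ units, and every chain arc carries more than $\lambda$ units.*

*(b) If $N$ is not saturable, then every chain arc carries at most $\lambda$ units in every box flow.*

*Proof.* (a) Use a flow of value $\mathrm{cap}(N)$ in each copy of $N$, and saturate the thin bundles of all gates. Saturate all chain arcs as well, except for one arc in each bundle from $x_i$ to $y_i$, which receives $2\lambda-(d-1)\Delta$ units. By (1), this amount lies in $[\lambda+1,\mu]$. The chain arcs at each $x_i$ and at each $y_i$ then carry
$$(d-1)\mu+2\lambda-(d-1)\Delta=(d+1)\lambda$$
units in total, which equals the flow on the thin arcs at that vertex. Flow is also conserved at all $\tau_g$ and at $b_1,\dots,b_{c-1}$, since $k(d+1)\lambda=\mathrm{cap}(N)$.

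(b) Suppose that a chain arc of gate $g$ carries more than $\lambda$ units, so that it has positive residue. By flow conservation, the flows on the $d$ chain arcs at any $x_i$ or $y_i$ sum to a multiple of $\lambda$. Consecutive vertices of the sequence $y_1,x_1,\dots,y_k,x_k$ share a chain arc. Applying Lemma 1 along this sequence in both directions, we find that all chain arcs of the gate have positive residue and that $(d+1)\lambda$ units leave each $x_i$.

All this flow comes from $\tau_g$. Hence the copy of $N$ in gate $g$ carries a feasible flow of value $k(d+1)\lambda=\mathrm{cap}(N)$, and $N$ is saturable. $\square$

**Lemma 3.** *The box $B(N,c)$ is acyclic. If $N$ is $s$-$t$-planar, the box has a plane drawing in a closed disc that meets the boundary exactly in the terminals, in the cyclic order $b_0,\alpha,b_c,\omega$.*

*Proof.* For a topological order, start with $\alpha,b_0$. For $g=1,\dots,c$, list the remaining vertices of the $g$-th copy of $N$ in topological order, then the $x_i$, the $y_i$, and $b_g$. End with $\omega$.

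For the drawing, put $b_0,\tau_1,b_1,\dots,\tau_c,b_c$ from left to right on a horizontal line. Draw the $g$-th copy of $N$ in a narrow region between $b_{g-1}$ and $\tau_g$. Put the vertices $y_1,x_1,\dots,y_k,x_k$ of gate $g$ from bottom to top on a vertical line between $\tau_g$ and $b_g$.

The bundles from $\tau_g$ lie to the left of this line, the bundles to $b_g$ lie to its right, and the chain arcs run along it. The entry arcs come from $\alpha$, placed below all gates, and the exit arcs lead to $\omega$, placed above all gates. No arcs cross, and $b_0,\alpha,b_c,\omega$ are accessible from the left, bottom, right, and top, respectively. $\square$

## 4 Identical Minimum Quantities on Planar Acyclic Graphs

We obtain our main result by joining two boxes so that their entry and exit arcs contain an $s$-$t$-cut.

**Theorem 2.** *Fix integers $\lambda<\mu<2\lambda$. Given an instance of MFPMQ with identical minimum quantity $\lambda$ and a positive integer $K$, it is NP-hard to distinguish $\mathrm{OPT}\ge K\mu$ from $\mathrm{OPT}\le K\lambda$. This holds even if all capacities lie in $\{\lambda,\mu\}$ and the graph is simple, bipartite, acyclic, and $s$-$t$-planar.*

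*Proof.* Let $N$ be a test network from Theorem 1. Add thick arcs from $\sigma$ to $\tau$ until the number of thick arcs leaving $\sigma$ is a multiple of $(d+1)\lambda$. Likewise, add thin arcs until the number of thin arcs leaving $\sigma$ is a multiple of $(d+1)\mu$. This takes a constant number of arcs and makes $\mathrm{cap}(N)$ divisible by $(d+1)\lambda\mu$. Set
$$c:=\mathrm{cap}(N)/\mu,\qquad K:=2c .$$

Take two copies $B,B'$ of $B(N,c)$, and mark the vertices of $B'$ by primes. The graph $G$ arises from the identifications
$$s:=b_0=\alpha,\qquad \omega=b_0',\qquad b_c=\alpha',\qquad t:=b_c'=\omega' .$$
Both $k$ and $c$ are at most linear in the size of $N$, so the construction takes polynomial time.

Suppose first that $N$ is saturable, and use the box flow of Lemma 2(a) in both boxes. The vertex $\omega=b_0'$ receives $c\mu$ units and sends $\mathrm{cap}(N)$ units. The vertex $b_c=\alpha'$ receives $\mathrm{cap}(N)$ units and sends $c\mu$ units. Since $\mathrm{cap}(N)=c\mu$, the flow is feasible. Its value is $\mathrm{cap}(N)+c\mu=K\mu$.

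Now suppose that $N$ is not saturable, and let $f$ be feasible in $G$. Its restrictions to $B$ and $B'$ are box flows. Let $X$ be the set of all vertices of $B$ other than $\omega$, so that $s\in X$ and $t\notin X$. The only arcs leaving $X$ are the $c$ exit arcs of $B$ and the $c$ entry arcs of $B'$. Each carries at most $\lambda$ units by Lemma 2(b), so $\mathrm{val}(f)\le K\lambda$.

It remains to check the structure of $G$. By Lemma 3, we obtain a topological order by listing $s$, the non-terminals of $B$, the vertices $\omega$ and $b_c$, the non-terminals of $B'$, and $t$.

Also by Lemma 3, each box can be drawn in a rectangle with $b_0,\alpha,b_c,\omega$ in the lower left, lower right, upper right, and upper left corners. Stacking the rectangle of $B'$ on that of $B$ identifies $\omega$ with $b_0'$ and $b_c$ with $\alpha'$. Shrinking the bottom side of the stack to the point $s$ and its top side to the point $t$ gives an $s$-$t$-planar drawing.

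Finally, replace every arc by a path of two arcs with the same bounds. This makes the graph simple and bipartite, and it preserves OPT, acyclicity, and $s$-$t$-planarity. $\square$

Together with the algorithm of Thielen and Westphal, this determines the threshold for every bound on the capacities.

**Corollary 1.** *Fix an integer $\lambda\ge2$ and $U\in\{\lambda,\lambda+1,\dots\}\cup\{\infty\}$, and let $\rho:=\min\{U,2\lambda-1\}/\lambda$. MFPMQ with identical minimum quantity $\lambda$ and capacities at most $U$ has a $\rho$-approximation. Unless P = NP, it has no approximation with a smaller factor, even on acyclic, bipartite, $s$-$t$-planar graphs. In particular, for unrestricted capacities the best possible factor is $2-\frac1\lambda$ unless P = NP.*

*Proof.* For the upper bound, we repeat the argument of [9]. Compute an integral maximum flow for the capacities $\lfloor u(r)/\lambda\rfloor$ and multiply it by $\lambda$. The result $f$ is feasible.

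Write $u(r)=a\lambda+e$ with $a\ge1$ and $0\le e<\lambda$. Then $e\le U-\lambda$, so $u(r)/(a\lambda)\le1+e/\lambda\le\rho$. Summing over the arcs $r$ of a minimum cut for the rounded capacities gives
$$\mathrm{OPT}\le\sum_r u(r)\le\rho\sum_r\lambda\lfloor u(r)/\lambda\rfloor=\rho\cdot\mathrm{val}(f).$$

The lower bound is trivial for $U=\lambda$. Otherwise, apply Theorem 2 with $\mu:=\rho\lambda$. If $\mathrm{OPT}\ge K\mu$, every flow of value greater than $\mathrm{OPT}/\rho$ has value greater than $K\lambda$. An algorithm finding such a flow would thus distinguish the two cases. $\square$

Note that this argument also excludes improvements that tend to zero with the size of the instance. Moreover, Theorem 2 shows that the decision version of MFPMQ with identical minimum quantities is strongly NP-complete, already for $\lambda=2$ and capacities $2$ and $3$.

## 5 Identical Minimum Quantities on Graphs of Small Treewidth

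Since Lemma 2 applies to any test network, it also turns the weak NP-hardness proof of [9] into a gap reduction. That proof starts from the NP-complete problem PARTITION (cf. [5]). Given positive integers $a_1,\dots,a_n$ with sum $2\lambda$, it asks whether some of them sum to $\lambda$. We may assume that $\lambda$ is an integer and that $a_i<\lambda$ for all $i$, as the other cases are trivial.

**Theorem 3.** *Consider MFPMQ with an identical minimum quantity $\lambda\ge 2$ that is part of the input and encoded in binary.*

*(a) On graphs of treewidth at most three, it is NP-hard to distinguish $\mathrm{OPT}=2\lambda-1$ from $\mathrm{OPT}\le\lambda$.*

*(b) On acyclic graphs of treewidth at most four, approximation within $2-\varepsilon$ is NP-hard for every fixed $0<\varepsilon<1$.*

*Proof.* Let $\mu:=2\lambda-1$, so that $d=2$. The following test network $N$ is essentially the one in [9, Theorem 2]. Its vertices are $\sigma,v_1,\dots,v_n,w_1,w_2,\tau$. For each $i$, the arcs $(\sigma,v_i)$, $(v_i,w_1)$, $(v_i,w_2)$ have capacity $\lambda+a_i$. Each $w_j$ has $n+1$ thin arcs to $\tau$.

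In a saturating flow, each $v_i$ sends all its $\lambda+a_i<2\lambda$ units to a single $w_j$. The numbers $a_i$ assigned to $w_1$ in this way sum to a multiple of $\lambda$. This multiple is neither $0$ nor $2\lambda$, since no $w_j$ can pass on $(n+2)\lambda$ units. Conversely, a partition into two sets of sum $\lambda$ yields a saturating flow. Thus $N$ is saturable exactly if the PARTITION instance is solvable.

After adding at most two thin arcs from $\sigma$ to $\tau$, we have $\mathrm{cap}(N)=3k\lambda$ with $k=\mathcal O(n)$. Each gate therefore has $\mathcal O(n)$ arcs. The network $N$ has a tree decomposition of width three with central bag $\{\sigma,w_1,w_2,\tau\}$ and leaf bags $\{\sigma,w_1,w_2,v_i\}$.

(a) Take $B(N,1)$, identify $b_0$ with $b_1$, and set $s:=\alpha$ and $t:=\omega$. The value of a flow equals the flow on the entry arc. By Lemma 2, we have $\mathrm{OPT}=2\lambda-1$ if $N$ is saturable and $\mathrm{OPT}\le\lambda$ otherwise.

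Form a path of bags $\{b_0,\tau_1,v,v'\}$, where $v,v'$ run over the consecutive pairs of $\alpha,y_1,x_1,\dots,y_k,x_k,\omega$. Attaching the decomposition of $N$ to this path by its central bag gives a tree decomposition of width three.

(b) By scaling the $a_i$, we may assume $\lambda\ge2/\varepsilon$. Take $B(N,c)$ with $c:=\lceil6k/\varepsilon\rceil$, and identify $s:=b_0=\alpha$ and $t:=b_c=\omega$. The resulting graph is acyclic.

If $N$ is saturable, Lemma 2(a) gives $\mathrm{OPT}\ge3k\lambda+c(2\lambda-1)$. Otherwise, Lemma 2(b) bounds the flow leaving $s$ by $3k\lambda+c\lambda$. The ratio of these bounds is
$$2-\frac1\lambda-\Bigl(1-\frac1\lambda\Bigr)\frac{3k}{3k+c}\;>\;2-\frac1\lambda-\frac{3k}{c}\;\ge\;2-\varepsilon .$$

For gate $g$, define the bags $P_g:=\{s,t,b_{g-1},\tau_g\}$ and $Q_g:=\{s,t,\tau_g,b_g,y_1\}$, and form the path $P_1,Q_1,\dots,P_c,Q_c$. Attach the decomposition of the $g$-th copy of $N$ to $P_g$ by its central bag. Attach to $Q_g$ the path of bags $\{t,\tau_g,b_g,v,v'\}$, where $v,v'$ run over the consecutive pairs of $y_1,x_1,\dots,y_k,x_k$ in gate $g$, beginning with $y_1,x_1$. This is a tree decomposition of width at most four. $\square$

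## 6 Two Consecutive Minimum Quantities

By Corollary 1, instances with identical minimum quantity $\lambda$ and capacities at most $\lambda+1$ have a $(1+\frac1\lambda)$-approximation. We finally show that no guarantee remains once some minimum quantities are raised by one unit.

**Theorem 4.** *For every fixed integer $\lambda\ge2$, it is NP-hard to decide whether $\mathrm{OPT}>0$ for instances of MFPMQ whose minimum quantities and capacities all lie in $\{\lambda,\lambda+1\}$, even on simple, bipartite, acyclic, $s$-$t$-planar graphs. Hence these instances are NP-hard to approximate within any factor.*

*Proof.* Let $\mu:=\lambda+1$, and let $N$ be the padded test network from the proof of Theorem 2. Take $B(N,1)$, identify $s:=b_0=\alpha$ and $t:=b_1=\omega$, and raise the minimum quantity of every chain arc to $\lambda+1$. By Lemma 3, the graph is acyclic and $s$-$t$-planar.

If $N$ is saturable, the flow of Lemma 2(a) is still feasible and has positive value.

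Suppose that $N$ is not saturable. Every feasible flow is a box flow, so by Lemma 2(b) each chain arc carries at most $\lambda$ units and, hence, none at all. The set consisting of $x_1,\dots,x_k$ and the vertices of the copy of $N$ contains $s$ but not $t$, and it is left only by chain arcs. Thus $\mathrm{OPT}=0$.

Subdividing all arcs as before makes the graph simple and bipartite. $\square$
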